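# The Exact Step-Size Threshold of an Implicit Algorithm for the Split Fixed Point and Convex Feasibility Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how large the step $\delta$ may be in the implicit algorithm of Guo, Kang, and Kwun in Hilbert spaces. To each pair of nonexpansive mappings with fixed points, and to each pair in a wider class, we attach an explicit number $\Theta$. For a consistent problem with $\delta\|A\|^2<\Theta$, all solutions of the implicit equation converge strongly. No larger constant has this property for all operators $A$ and all translations of the second constraint. For nonexpansive mappings, solutions exist in this range for small parameters if $A$ is compact or if $\delta\|A\|^2$ is below a second constant $\Theta'\in[1,\Theta]$; otherwise they may fail to exist. For the consistent split feasibility problem, every $\delta>0$ is allowed.

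## 1. Introduction

Reconstruction problems in imaging and signal processing often impose one constraint on the unknown and another on its linear measurements. Censor and Elfving [1] modelled this by the split feasibility problem
$$x\in C,\qquad Ax\in Q,\tag{1}$$
in which $C\subset H_1$ and $Q\subset H_2$ are closed convex sets in real Hilbert spaces and $A:H_1\to H_2$ is bounded and linear. Write $P_C,P_Q$ for the metric projections. When (1) is solvable and $0<\delta\|A\|^2<2$, Byrne's CQ algorithm [2],
$$x^{j+1}=P_C\big(x^j-\delta A^*(I-P_Q)Ax^j\big),\tag{2}$$
converges weakly, and regularized versions converge strongly [3]. Censor and Segal [4] replaced the two sets by fixed point sets. Moudafi [5] treated demicontractive mappings, and strongly convergent variants appear in [6, 7].

Guo, Kang, and Kwun [8] considered nonexpansive mappings $U:C\to C$, $V:Q\to Q$ and the problem
$$x\in\operatorname{Fix}(U),\qquad Ax\in\operatorname{Fix}(V).\tag{3}$$
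Given a $\kappa$-contraction $f$, a strongly positive operator $B$ with coefficient $\bar\gamma$, and $0<\zeta<\bar\gamma/\kappa$, they defined
$$x_t=t\zeta f(x_t)+(I-tB)Tx_t,\qquad T=UP_C\big(I-\delta A^*(I-VP_Q)A\big).\tag{4}$$
Their Theorem 8 states that, if (3) is solvable and $\delta\|A\|^2<1$, then $x_t$ converges strongly to a solution as $t\to0^+$. The restriction on $\delta$ makes $T$ nonexpansive, which places the result in the line of Browder [9] and Marino and Xu [10].

The widest general range of fixed steps known to us comes from the composition rules for conically averaged mappings and demicontractions [11–13]. If $UP_C$ and $VP_Q$ are strict pseudocontractions with constants $k,l<1$, possibly negative, these rules show that $T$ is a strict pseudocontraction when
$$\delta\|A\|^2<(1-k)(1-l).\tag{5}$$
For (1) this reads $\delta\|A\|^2<4$; compare Zhao and Li [14]. Beyond that value $I-T$ need not be monotone (Example 16). Some related methods avoid a bound on a fixed step. They include self-adaptive rules [15], the weakly convergent gradient-projection flow [16], and regularization trajectories for finite-dimensional complementarity problems [17].

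The purpose of this paper is to find the exact threshold for (4), separately for each pair $U,V$. It is the number $\Theta$ in (13). For consistent problems with $\delta\|A\|^2<\Theta$, all solutions of (4) converge strongly. For any larger constant this fails for some $A$ of rank at most two, after a translation of the second constraint (Theorem 12). Here $V$ may be demicontractive, and $U$ need only have a closed convex fixed point set and satisfy the demicontractive inequality with some constant, however large. The usual demiclosedness is assumed for both.

Solvability of (4) is a separate matter, treated in Proposition 11 and Example 17. In each case below, for a consistent problem, the net exists uniquely for small $t$ and converges strongly whenever $\delta\|A\|^2$ is less than the last entry.

| Mappings | [8] | Rule (5) | This paper |
|---|---|---|---|
| $U,V$ firmly nonexpansive | $1$ | $9/4$ | $3$ |
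| $U=I$, $V$ nonexpansive | $1$ | $2$ | $\infty$ |
| $U=I$, $V=I$ | $1$ | $4$ | $\infty$ |
| plane rotations through $\varphi,\psi\in(0,\pi]$ | $1$ | $1$ | $\max\{1,\frac{1-\cos\varphi}{1-\cos\psi}\}$ |

We do not decide the case $\delta\|A\|^2=\Theta$ in general, and we make no claim about the cost of solving (4).

The proof compares the graphs of the two mappings directly. Graph separation combined with a homotopy is a standard idea in feedback theory [18], and scale-invariant descriptions of nonlinear mappings are developed in [19]. The simple bound in Corollary 13 corresponds to the condition for adding comonotone operators in [20]. Our main step, Lemma 7, shows that separation also identifies the limit of the net. Sharpness rests on a special case of Parrott's theorem [21].

## 2. Preliminaries

Throughout, $H,H_1,H_2$ are real Hilbert spaces, and $C$ is nonempty, closed, and convex.

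**Definition 1.** Let $k\in\mathbb R$. A mapping $U:C\to C$ satisfies $(\mathrm D_k)$ if $\operatorname{Fix}(U)\ne\emptyset$ and
$$\|Uv-p\|^2\le\|v-p\|^2+k\|v-Uv\|^2,\qquad v\in C,\ p\in\operatorname{Fix}(U).$$
It satisfies $(\mathrm N_k)$ if
$$\|Uv-Uv'\|^2\le\|v-v'\|^2+k\|(I-U)v-(I-U)v'\|^2,\qquad v,v'\in C.$$

The mapping is *demicontractive* if $(\mathrm D_k)$ holds with some $k<1$, and a *strict pseudocontraction* if $(\mathrm N_k)$ does. Conditions $(\mathrm N_0)$ and $(\mathrm N_{-1})$ mean *nonexpansive* and *firmly nonexpansive*. For $0<\sigma\le1$, condition $(\mathrm N_{1-1/\sigma})$ means *$\sigma$-averaged*.

Expanding squares shows that the inequality in $(\mathrm D_k)$ is equivalent to each of
$$\langle Uv-p,Uv-v\rangle\le\tfrac{1+k}{2}\|Uv-v\|^2,\qquad \langle v-p,v-Uv\rangle\ge\tfrac{1-k}{2}\|v-Uv\|^2.\tag{6}$$
Condition $(\mathrm N_k)$ has the same two forms, written with differences. Thus $(\mathrm N_1)$ says that $I-U$ is monotone, and strict pseudocontractions are Lipschitz. For $k<1$, the second form in (6) describes $\operatorname{Fix}(U)$ as an intersection of $C$ with closed half-spaces, so this set is closed and convex. It also gives $\|v-Uv\|\le\frac{2}{1-k}\|v-p\|$.

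**Definition 2.** The mapping $I-U$ is *demiclosed at zero* if $v_j\rightharpoonup v$ and $v_j-Uv_j\to0$ imply $Uv=v$.

**Definition 3.** Let $\mathcal P\subset H_1\times H_1$ and $\mathcal R\subset H_2\times H_2$. For $(\xi,n)\in\mathcal P$ and $(\eta,r)\in\mathcal R$, write $a=\langle\xi,n\rangle$ and $b=\langle\eta,r\rangle$. Set
$$\vartheta(\mathcal P,\mathcal R)=\inf_{a>0,\ b>0}\ \max\left\{\frac{a\|\eta\|^2}{b\|\xi\|^2},\ \frac{b\|n\|^2}{a\|r\|^2}\right\},\tag{7}$$
with $\inf\emptyset=\infty$. We call $(\mathcal P,\mathcal R)$ *regular* if there are $\alpha,\beta>0$ such that
$$a\le\alpha\|n\|^2\ \text{ on }\mathcal P,\qquad b\ge\beta\|r\|^2\ \text{ on }\mathcal R.\tag{8}$$
In that case the second quotient in (7) gives $\vartheta(\mathcal P,\mathcal R)\ge\beta/\alpha$.

**Lemma 4** (see [22, 23]).

(i) *If $M:H\to H$ is continuous and monotone, then $M^{-1}(0)$ is closed and convex, and $M$ is demiclosed at zero. If $M$ is also strongly monotone, it is bijective.*

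(ii) *If $F:H\to H$ is Lipschitz and strongly monotone, exactly one $p\in C$ satisfies $\langle Fp,x-p\rangle\ge0$ for all $x\in C$.*

(iii) (Schaefer) *Let $K:H\to H$ be continuous and map bounded sets to relatively compact sets. If $\{g:g=\lambda Kg\text{ for some }\lambda\in[0,1]\}$ is bounded, then $K$ has a fixed point.*

**Lemma 5.** *Let $U:C\to C$ and $S=UP_C:H\to H$. Then $\operatorname{Fix}(S)=\operatorname{Fix}(U)$. If $I-U$ is demiclosed at zero, so is $I-S$. If $U$ satisfies $(\mathrm D_k)$ with $k\ge0$, so does $S$.*

*Proof.* Put $u=P_Cv$. Since $Uu\in C$, we have $\langle v-u,u-Uu\rangle\ge0$. Hence
$$\|v-Sv\|^2\ge\|v-u\|^2+\|u-Uu\|^2.$$
This gives the first two assertions. Together with $\|u-p\|\le\|v-p\|$ for $p\in C$, it gives the third. $\square$

The next lemma is a special case of [21]. We include a direct proof.

**Lemma 6.** *Let $\xi,\nu\in H_1$ and $\eta,r\in H_2$ satisfy $\xi\ne0$, $r\ne0$, and $\langle\xi,\nu\rangle=\langle\eta,r\rangle$. There is a bounded linear $A:H_1\to H_2$ of rank at most two with*
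$$A\xi=\eta,\qquad A^*r=\nu,\qquad\|A\|=\max\{\|\eta\|/\|\xi\|,\ \|\nu\|/\|r\|\}.$$

*Proof.* Dividing $\xi,\eta$ by $\|\xi\|$ and $r,\nu$ by $\|r\|$, we may assume $\|\xi\|=\|r\|=1$. Let $s$ be the common inner product. Write $\eta=sr+c$ and $\nu=s\xi+d$, where $c\perp r$ and $d\perp\xi$, and put $\rho=\max\{\|c\|,\|d\|\}$. Define $J_i:\mathbb R^2\to H_i$ by
$$J_1(\lambda_1,\lambda_2)=\lambda_1\xi+\lambda_2d/\rho,\qquad J_2(\lambda_1,\lambda_2)=\lambda_1r+\lambda_2c/\rho,$$
omitting the second terms if $\rho=0$. Both operators have norm one. Then
$$A=J_2\begin{pmatrix}s&\rho\\ \rho&-s\end{pmatrix}J_1^*$$
satisfies $A\xi=\eta$, $A^*r=\nu$, and $\|A\|\le\sqrt{s^2+\rho^2}=\max\{\|\eta\|,\|\nu\|\}$. The two identities give the reverse inequality. $\square$

**Lemma 7.** *Let $(\mathcal P,\mathcal R)$ be regular, let $A:H_1\to H_2$ be bounded and linear, and let $\delta>0$ satisfy $\delta\|A\|^2<\vartheta:=\vartheta(\mathcal P,\mathcal R)$. Suppose that $t_j\to0^+$, $\delta_j\in[0,\delta]$, $(\xi_j,n_j)\in\mathcal P$, $(\eta_j,r_j)\in\mathcal R$, $\xi_j\ne0$, and*
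$$\|n_j-\delta_jA^*r_j\|+\|\eta_j-A\xi_j\|=O(t_j\|\xi_j\|).\tag{9}$$
*Then*
$$\frac{\delta_j\|r_j\|}{\|\xi_j\|}\to0,\qquad\limsup_{j\to\infty}\frac{\langle n_j-\delta_jA^*r_j,\xi_j\rangle}{t_j\|\xi_j\|^2}\le0.\tag{10}$$

*Proof.* Neither (7) nor (8) changes if we add to $\mathcal P$ and $\mathcal R$ all positive multiples of their elements. We may therefore assume $\|\xi_j\|=1$. Put
$$e_j=n_j-\delta_jA^*r_j,\qquad a_j=\langle\xi_j,n_j\rangle,\qquad b_j=\langle\eta_j,r_j\rangle\ge0.$$
By (9), $\|e_j\|=O(t_j)$ and $\|\eta_j\|\le\|A\|+o(1)$. By (8), $\|r_j\|\le\|\eta_j\|/\beta$. Hence
$$a_j-\delta_jb_j=\langle e_j,\xi_j\rangle+\delta_j\langle r_j,A\xi_j-\eta_j\rangle=O(t_j).\tag{11}$$

We first show that $\delta_jb_j\to0$. Otherwise $\delta_jb_j$ stays away from zero along a subsequence. Along it, $a_j/(\delta_jb_j)\to1$, and $\delta_j\|r_j\|\ge\delta_jb_j/\|\eta_j\|$ also stays away from zero. Thus $\|n_j\|\le(\|A\|+o(1))\delta_j\|r_j\|$, and
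$$\frac{a_j\|\eta_j\|^2}{b_j}\le\delta\|A\|^2+o(1),\qquad\frac{b_j\|n_j\|^2}{a_j\|r_j\|^2}\le\delta\|A\|^2+o(1).$$
This contradicts $\delta\|A\|^2<\vartheta$. So $\delta_jb_j\to0$, and (11) gives $a_j\to0$. Moreover, $(\delta_j\|r_j\|)^2\le\delta\,\delta_jb_j/\beta\to0$, which is the first assertion.

Suppose the second assertion fails. After passing to a subsequence, $\langle e_j,\xi_j\rangle\ge2\varepsilon t_j$ for some $\varepsilon>0$. By the first assertion, the term $\delta_j\langle r_j,A\xi_j-\eta_j\rangle$ in (11) is $o(t_j)$. For large $j$, therefore,
$$\alpha\|n_j\|^2\ge a_j\ge\delta_jb_j+\varepsilon t_j.$$
It follows that $n_j\ne0$ and $\|e_j\|=o(\|n_j\|)$, whence
$$\|n_j\|\le(1+o(1))\,\delta_j\|A\|\|r_j\|.$$
In particular $r_j\ne0$ and $b_j>0$. Set
$$\lambda_j=\|n_j\|^2/a_j\ge1/\alpha,\qquad\mu_j=b_j/\|r_j\|^2\ge\beta.$$
Since $a_j\ge\delta_jb_j$, we have $\lambda_j\mu_j\le(1+o(1))\delta\|A\|^2$. Both sequences are thus bounded, and we may assume $\lambda_j\to\lambda$ and $\mu_j\to\mu$, where $\lambda\mu\le\delta\|A\|^2<\vartheta$.

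Fix a large index $i$ with $\lambda\mu_i<\vartheta$. We test (7) with $(\xi_j,n_j)$ and the *fixed* pair $(\eta_i,r_i)$. Since $a_j\to0$,
$$\vartheta\le\max\left\{\frac{a_j\|\eta_i\|^2}{b_i},\ \lambda_j\mu_i\right\}\longrightarrow\lambda\mu_i<\vartheta\qquad(j\to\infty).$$
This contradiction proves the lemma. $\square$

## 3. Main Result

We begin with the threshold and the algorithm, then discuss solvability, and finally prove convergence and sharpness.

Let $C\subset H_1$ and $Q\subset H_2$ be nonempty closed convex sets. Unless stated otherwise, $U:C\to C$ and $V:Q\to Q$ satisfy the following hypotheses.

**(H1)** $\operatorname{Fix}(U)$ is nonempty, closed, and convex, $I-U$ is demiclosed at zero, and $U$ satisfies $(\mathrm D_k)$ for some real $k$.

**(H2)** $V$ is demicontractive, and $I-V$ is demiclosed at zero.

Put $S=UP_C$ and $W=VP_Q$. Lemma 4(i), applied to $I-S$ and $I-W$, shows that nonexpansive mappings with fixed points satisfy both hypotheses. Define
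$$\begin{aligned}
\mathcal P&=\{(Sv-p,\ Sv-v):v\in H_1,\ p\in\operatorname{Fix}(U)\},\\
\mathcal R&=\{(y-q,\ y-Wy):y\in H_2,\ q\in\operatorname{Fix}(V)\},\\
\mathcal P'&=\{(Sv-Sv',\ (Sv-v)-(Sv'-v')):v,v'\in H_1\},\\
\mathcal R'&=\{(y-y',\ (y-Wy)-(y'-Wy')):y,y'\in H_2\},
\end{aligned}\tag{12}$$
and
$$\Theta=\vartheta(\mathcal P,\mathcal R),\qquad\Theta'=\vartheta(\mathcal P',\mathcal R').\tag{13}$$
These numbers depend only on $U$, $V$, and their domains. Since $\mathcal P\subset\mathcal P'$ and $\mathcal R\subset\mathcal R'$, we have $\Theta'\le\Theta$. By Lemma 5 and (6), $(\mathcal P,\mathcal R)$ is regular, so $\Theta>0$. For nonexpansive $U,V$, the pair $(\mathcal P',\mathcal R')$ satisfies (8) with $\alpha=\beta=1/2$, so $\Theta'\ge1$.

Let $A:H_1\to H_2$ be bounded and linear, and let $h\in H_2$. We seek a point of the closed convex set
$$\Omega=\{x\in\operatorname{Fix}(U):Ax+h\in\operatorname{Fix}(V)\}.$$
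This is problem (3) with $Q$ and $V$ translated, an operation which leaves $\Theta$ and $\Theta'$ unchanged.

Let $f:H_1\to H_1$ be a $\kappa$-contraction. Let $B$ be a bounded linear operator on $H_1$ with $\langle Bx,x\rangle\ge\bar\gamma\|x\|^2$, where $\bar\gamma>0$, and let $0<\zeta<\bar\gamma/\kappa$. Then $F=B-\zeta f$ is Lipschitz and strongly monotone with constant $2m:=\bar\gamma-\zeta\kappa$. When $\Omega\ne\emptyset$, we denote by $p^\dagger$ the unique point of $\Omega$ with
$$\langle Fp^\dagger,x-p^\dagger\rangle\ge0,\qquad x\in\Omega.\tag{14}$$

**Algorithm 8** ([8], with the shift $h$). For $s\ge0$, put
$$Gx=A^*(I-W)(Ax+h),\qquad T_sx=S(x-sGx).$$
Fix $\delta>0$. For $t\in(0,1)$, let $\Sigma_t$ be the set of solutions of
$$x=t\zeta f(x)+(I-tB)T_\delta x,\tag{15}$$
and choose $x_t\in\Sigma_t$ whenever this set is nonempty.

**Remark 9.** For small $t$, put $F_t=(I-tB)^{-1}F$. The mapping $F_t-F=tB(I-tB)^{-1}F$ has Lipschitz constant $O(t)$. So there is $t_1>0$ such that the $F_t$, $0<t\le t_1$, are $m$-strongly monotone and have a common Lipschitz constant. Also $F_t\to F$ pointwise as $t\to0$. Equation (15) can be written $(I-tB)(x-T_\delta x)+tFx=0$. For $t\le t_1$, it is therefore the case $s=\delta$ of
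$$x-T_sx+tF_tx=0.\tag{16}$$

**Lemma 10.** *Let $\Omega\ne\emptyset$ and $\delta\|A\|^2<\Theta$. Suppose that $x_j$ solves (16) with $t=t_j\to0^+$ and $s=\delta_j\in[0,\delta]$, and that $d_j=\|x_j-p^\dagger\|$ stays away from zero. Put $r_j=(I-W)(Ax_j+h)$. Then $\delta_jr_j\to0$ and, for large $j$,*
$$\tfrac m2d_j^2\le\langle Fp^\dagger,p^\dagger-x_j\rangle.\tag{17}$$
*Moreover, there is $t_0>0$ such that every solution of (16) with $0<t\le t_0$ and $0\le s\le\delta$ satisfies*
$$\|x-p^\dagger\|<R:=1+2\|Fp^\dagger\|/m.\tag{18}$$

*Proof.* Set $v_j=x_j-\delta_jA^*r_j$ and $w_j=F_{t_j}x_j$. Since $d_j$ stays away from zero, $\|w_j\|=O(d_j)$. By (16), $Sv_j=x_j+t_jw_j$. Consequently,
$$\begin{aligned}
\xi_j&:=Sv_j-p^\dagger=x_j-p^\dagger+t_jw_j,\\
n_j&:=Sv_j-v_j=\delta_jA^*r_j+t_jw_j,\\
\eta_j&:=(Ax_j+h)-(Ap^\dagger+h)=A\xi_j-t_jAw_j.
\end{aligned}\tag{19}$$
Here $(\xi_j,n_j)\in\mathcal P$, $(\eta_j,r_j)\in\mathcal R$, and $\|\xi_j\|/d_j\to1$. Thus (9) holds, and Lemma 7 gives $\limsup_j\langle w_j,\xi_j\rangle/d_j^2\le0$. On the other hand,
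$$\begin{aligned}
\langle w_j,\xi_j\rangle\ge\langle w_j,x_j-p^\dagger\rangle&\ge md_j^2+\langle F_{t_j}p^\dagger,x_j-p^\dagger\rangle\\
&=md_j^2+\langle Fp^\dagger,x_j-p^\dagger\rangle+o(d_j^2).
\end{aligned}$$
This proves (17). Hence $d_j\le2\|Fp^\dagger\|/m$ for large $j$, and the first part of (10) yields $\delta_jr_j\to0$. If no $t_0$ existed, there would be a sequence of the above kind with $d_j\ge R$, contradicting this bound. $\square$

**Proposition 11.** *Let $\Omega\ne\emptyset$ and $\delta\|A\|^2<\Theta$. Then $\Sigma_t\ne\emptyset$ for all sufficiently small $t$ in each of the following cases:*

(a) *$H_1$ is finite-dimensional, $U$ and $V$ are continuous, and $U$ satisfies $(\mathrm D_1)$;*

(b) *$A$ is compact, $U$ and $V$ are continuous, and $S$ satisfies $(\mathrm N_1)$;*

(c) *$\delta\|A\|^2<\Theta'$, $S$ is continuous and satisfies $(\mathrm N_1)$, and $W$ is a strict pseudocontraction.*

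*In case (c) the solution is unique for small $t$. The conditions on the mappings in all three cases hold when $U$ and $V$ are nonexpansive.*

*Proof.* (a) Fix $t\le t_0$. Choose a sphere about $p^\dagger$ of radius at least $R$, so large that $\langle F_tx,x-p^\dagger\rangle>0$ on it. By (18), the homotopy $I-T_s+tF_t$, $0\le s\le\delta$, has no zero on this sphere. By Lemma 5 and (6), $\langle x-Sx,x-p^\dagger\rangle\ge0$. So at $s=0$ the field points strictly outward and has Brouwer degree one. The degree is then one at $s=\delta$, which gives a solution.

For (b) and (c), fix $t\le t_0$ and $g\in H_1$, and consider
$$x-S(x-g)+tF_tx=0.\tag{20}$$
In the variable $v=x-g$, this reads $(I-S)v+g+tF_t(v+g)=0$. The left side is continuous and $tm$-strongly monotone in $v$, and it is Lipschitz in $g$, uniformly in $v$. By Lemma 4(i), (20) has a unique solution $x=\Phi_tg$. Strong monotonicity shows that $\Phi_t$ is Lipschitz. The mapping $\Phi_t$ takes the zeros of
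$$K_{t,s}=I-sG\Phi_t$$
onto the solutions of (16).

(b) The mapping $I-W$ is continuous and bounded on bounded sets, and $A^*$ is compact. Hence $\delta G\Phi_t$ is continuous and maps bounded sets to relatively compact sets. If $g=\lambda\delta G\Phi_tg$ with $\lambda\in[0,1]$, then $\Phi_tg$ satisfies (18), so these $g$ form a bounded set. Lemma 4(iii) gives a zero of $K_{t,\delta}$.

(c) The pair $(\mathcal P',\mathcal R')$ is regular. We claim that, for all sufficiently small $t$,
$$\tfrac{mt}{2}\|\Phi_tg-\Phi_tg'\|\le\|K_{t,s}g-K_{t,s}g'\|,\qquad s\in[0,\delta],\quad g,g'\in H_1.\tag{21}$$
Otherwise (21) fails along a sequence of quadruples $(t,s,g,g')$ with $t\to0$. Suppressing the index, put $x=\Phi_tg$, $x'=\Phi_tg'$, and
$$u=x-x',\qquad w=F_tx-F_tx',\qquad e=K_{t,s}g-K_{t,s}g'.$$
Then $\|e\|<mt\|u\|/2$ and $\|w\|=O(\|u\|)$. The points $x-g$, $x'-g'$ determine a pair $(\xi,n)\in\mathcal P'$, and the points $Ax+h$, $Ax'+h$ determine a pair $(\eta,r)\in\mathcal R'$. By (20),
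$$\xi=u+tw,\qquad n=tw+g-g'=sA^*r+tw+e,\qquad\eta=Au.$$
So (9) holds, whereas
$$\langle n-sA^*r,\xi\rangle=\langle tw+e,u+tw\rangle\ge\big(\tfrac{mt}{2}-O(t^2)\big)\|u\|^2.$$
This contradicts Lemma 7 and proves (21).

Fix such a $t$. Since $G$ is Lipschitz and $g=K_{t,s}g+sG\Phi_tg$, estimate (21) gives a constant $M$, independent of $s\in[0,\delta]$, with
$$\|g-g'\|\le M\|K_{t,s}g-K_{t,s}g'\|.$$
Let $L$ be a Lipschitz constant of $G\Phi_t$. Suppose that $K_{t,s}$ is bijective and $|s'-s|ML<1$. The equation $K_{t,s'}g=z$ is equivalent to
$$g=K_{t,s}^{-1}\big(z+(s'-s)G\Phi_tg\big),$$
whose right side is a contraction in $g$. Thus $K_{t,s'}$ is bijective. Starting from $K_{t,0}=I$, we reach $s=\delta$ in finitely many steps. Hence (15) has exactly one solution. $\square$

We can now state the main theorem.

**Theorem 12.**

(i) *Assume (H1), (H2), $\Omega\ne\emptyset$, and $\delta\|A\|^2<\Theta$. If $t_j\to0^+$ and $x_j\in\Sigma_{t_j}$, then $x_j$ converges strongly to the solution $p^\dagger$ of (14). In particular, in each case of Proposition 11, the net $\{x_t\}$ exists for small $t$ and converges strongly to $p^\dagger$.*

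(ii) *Let $U:C\to C$ and $V:Q\to Q$ be any mappings with fixed points, and let $\theta>\Theta$ be finite. There are an operator $A$ of rank at most two, a vector $h$, a step $\delta>0$, and a point $\bar x$ such that*
$$\delta\|A\|^2<\theta,\qquad\Omega\ne\emptyset,\qquad\bar x\notin\Omega,$$
*and, for $B=I$, $\zeta=1$, $f\equiv\bar x$, the point $\bar x$ belongs to $\Sigma_t$ for every $t$. If both spaces have dimension at least two, one can instead arrange $\delta\|A\|^2=\theta$ with $A$ of rank at most three.*

*Proof.* (i) Suppose not. After passing to a subsequence, $\|x_j-p^\dagger\|\ge\varepsilon>0$. Apply Lemma 10 with $\delta_j=\delta$. It shows that $\{x_j\}$ is bounded and $r_j\to0$. In the notation of (19),
$$v_j-x_j=-\delta A^*r_j\to0,\qquad Sv_j-v_j=\delta A^*r_j+t_jw_j\to0.$$
Pass to a further subsequence with $x_j\rightharpoonup x^*$. Then $v_j\rightharpoonup x^*$ and $Ax_j+h\rightharpoonup Ax^*+h$. By Lemma 5, $x^*\in\operatorname{Fix}(U)$ and $Ax^*+h\in\operatorname{Fix}(V)$, so $x^*\in\Omega$. Letting $j\to\infty$ in (17) and using (14), we obtain
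$$\tfrac m2\varepsilon^2\le\langle Fp^\dagger,p^\dagger-x^*\rangle\le0,$$
which is impossible.

(ii) By the definition of $\Theta$, there are $v\in H_1$, $y\in H_2$, $p\in\operatorname{Fix}(U)$, and $q\in\operatorname{Fix}(V)$ for which
$$\xi=Sv-p,\qquad n=Sv-v,\qquad\eta=y-q,\qquad r=y-Wy$$
satisfy $a,b>0$ and make the maximum in (7) smaller than $\theta$. Put $\delta=a/b$. Then $\langle\xi,n/\delta\rangle=\langle\eta,r\rangle$. Lemma 6 provides $A$ of rank at most two with
$$A\xi=\eta,\qquad\delta A^*r=n,\tag{22}$$
and
$$\delta\|A\|^2=\max\left\{\frac{a\|\eta\|^2}{b\|\xi\|^2},\ \frac{b\|n\|^2}{a\|r\|^2}\right\}<\theta.$$

Set $h=q-Ap$ and $\bar x=Sv$. Then $p\in\Omega$. Also $A\bar x+h=y$, and $y\notin\operatorname{Fix}(V)$ because $r\ne0$. Thus $\bar x\notin\Omega$. Nevertheless,
$$T_\delta\bar x=S(\bar x-\delta A^*r)=S(\bar x-n)=Sv=\bar x.$$
For the stated $B$, $\zeta$, and $f$, the point $\bar x$ therefore solves (15) for every $t$.

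If both dimensions are at least two, choose a rank-one operator $D$ with $D\xi=0$ and $D^*r=0$. Every $A+\lambda D$ satisfies (22), and by continuity some $\lambda>0$ gives $\delta\|A+\lambda D\|^2=\theta$. The preceding paragraph applies to this operator. $\square$

The following consequence does not require computing $\Theta$.

**Corollary 13.** *Let $U:C\to C$ and $V:Q\to Q$ be such that $UP_C$ is continuous and satisfies $(\mathrm N_k)$ with $-1\le k\le1$, and $VP_Q$ satisfies $(\mathrm N_l)$ with $l<1$. Suppose that $\Omega\ne\emptyset$ and*
$$(1+k)\,\delta\|A\|^2<1-l.\tag{23}$$
*Then (15) has a unique solution $x_t$ for all small $t$, and $x_t\to p^\dagger$ strongly. For consistent problems, this applies in the following cases:*

(a) *$U,V$ are nonexpansive and $\delta\|A\|^2<1$, which is Theorem 8 of [8];*

(b) *$U$ is $\sigma$-averaged, $V$ is $\tau$-averaged, and $\delta\|A\|^2<(2-\tau)/\sigma$;*

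(c) *$U=I$, $V$ is nonexpansive, and $\delta>0$ is arbitrary.*

*Proof.* Lemma 4(i), applied to $I-S$ and $I-W$, gives (H1) and (H2). We have $a\le\frac{1+k}{2}\|n\|^2$ on $\mathcal P'$ and $b\ge\frac{1-l}{2}\|r\|^2$ on $\mathcal R'$. Hence $\Theta'\ge(1-l)/(1+k)$ if $k>-1$, and $\Theta'=\infty$ if $k=-1$. Now apply Proposition 11(c) and Theorem 12(i).

In (a) take $k=l=0$, and in (c) take $k=-1$, $l=0$. For (b), combine the firm nonexpansiveness of $P_C$ with the inequality
$$\|c\|^2+\tfrac{1-\sigma}{\sigma}\|d\|^2\ge(1-\sigma)\|c+d\|^2,$$
where $c$ and $d$ are the increments of $I-P_C$ and $(I-U)P_C$. This gives $k=\sigma-1$. Likewise $l=\tau-1$. $\square$

For $-1<k<1$, the bound (23) is that of (5) multiplied by $1/(1-k^2)$. The next corollary shows that the last condition in (H1) is necessary, and it identifies the mappings for which no restriction on the step is needed.

**Corollary 14.** *Assume (H2) and $\operatorname{Fix}(V)\ne H_2$, and let $U:C\to C$ be any mapping with a fixed point. Then $\Theta>0$ if and only if $U$ satisfies $(\mathrm D_k)$ for some real $k$. Moreover, $\Theta=\infty$ if and only if $UP_C$ satisfies $(\mathrm D_{-1})$.*

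*Proof.* There is $(\eta,r)\in\mathcal R$ with $r\ne0$, and hence with $b>0$. So $\Theta=\infty$ exactly when $a\le0$ throughout $\mathcal P$. By (6), this is $(\mathrm D_{-1})$ for $S$.

If $U$ satisfies some $(\mathrm D_k)$, then $(\mathcal P,\mathcal R)$ is regular and $\Theta>0$. Otherwise (6) yields $(\xi_j,n_j)\in\mathcal P$ with $a_j>j\|n_j\|^2$. By the Cauchy–Schwarz inequality,
$$a_j/\|\xi_j\|^2\le\|n_j\|^2/a_j\to0.$$
Testing (7) with these pairs and the fixed $(\eta,r)$ gives $\Theta=0$. $\square$

**Example 15** (both quotients in (7) matter). Let $C=Q=H_1=H_2=\mathbb R^2$, and let $U,V$ be the rotations through $\varphi,\psi\in(0,\pi]$. Then $\mathcal P=\mathcal P'$, $\mathcal R=\mathcal R'$, and
$$a=(1-\cos\varphi)\|\xi\|^2=\tfrac12\|n\|^2,\qquad b=(1-\cos\psi)\|\eta\|^2=\tfrac12\|r\|^2.$$
Therefore
$$\Theta=\Theta'=\max\left\{1,\frac{1-\cos\varphi}{1-\cos\psi}\right\}.$$
The threshold can be arbitrarily large, although the best constants in (23) are $k=l=0$. For $\varphi=\psi=\pi$, $A=I$, $h=0$, and $\delta=1=\Theta$, we have $T_\delta=I$ and $\Omega=\{0\}$. So convergence to a solution can fail at the threshold itself.

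**Example 16** (convergence without monotonicity). Let $H_1=\mathbb R^2$, $H_2=\mathbb R$, $C=\mathbb R\times\{0\}$, $Q=\{0\}$, and $h=0$, and let $U,V$ be the identities. Put $Ax=cx_1+sx_2$, where $c^2+s^2=1$ and $c\ne0$. Then $\|A\|=1$, $\Omega=\{0\}$, and
$$\langle x-T_\delta x,x\rangle=\delta c^2x_1^2+\delta cs\,x_1x_2+x_2^2.$$
This form is indefinite when $\delta s^2>4$. Thus, for each $\delta>4$, there is an instance of (1) in which $T_\delta$ does not even satisfy $(\mathrm D_1)$. Corollary 13(c) still applies.

**Example 17** (solutions need not exist). The condition $\delta\|A\|^2<\Theta$ alone does not imply solvability, even for nonexpansive mappings. Let $H_1=H_2=C=\ell_2$. By [24], the closed unit ball has a Lipschitz self-mapping without fixed points. Composing it with the projection onto the ball, we get a Lipschitz mapping $N:\ell_2\to\ell_2$ without fixed points and with $\|Nx\|\le1$.

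Fix a unit vector $u$, and put $t_j=10^{-j}$ for $j\ge1$. Choose a Lipschitz function $\chi:\mathbb R\to[0,1]$ that equals one on $[2/3,2]$ and vanishes outside $(1/2,3)$. Define
$$Zx=\sum_{j\ge1}\frac{t_j}{10(1-t_j)}\,\chi\!\left(\frac{\|x\|}{t_j}\right)N\!\left(10\Big(\frac{x}{t_j}-u\Big)\right).$$
The summands have disjoint supports and a common Lipschitz constant. Hence $Z$ is Lipschitz, and $\|Zx\|\le\|x\|/2$.

Take $\delta>3$ such that $\delta-1$ is a Lipschitz constant of $Z$, and set
$$Uv=Z\big(v/(1-\delta)\big),\qquad Q=\{0\},\qquad V=I,\qquad A=I,\qquad h=0.$$
Then $U$ is nonexpansive, $\Omega=\{0\}$, and $T_\delta=Z$. On $\mathcal R$ we have $\eta=r$. On $\mathcal P$ we have $\|v\|\ge2(\delta-1)\|\xi\|$, and so $\|n\|\ge(2\delta-3)\|\xi\|$. The second quotient in (7) is $\|n\|^2/a\ge\|n\|/\|\xi\|$, whence $\Theta\ge2\delta-3>\delta$.

Let $B=I$, $\zeta=1$, and $f\equiv u$. A point $x\in\Sigma_{t_j}$ would satisfy $\|x-t_ju\|\le\|x\|/2$, and hence $2/3\le\|x\|/t_j\le2$. Equation (15) would then make $10(x/t_j-u)$ a fixed point of $N$. So $\Sigma_{t_j}=\emptyset$ for every $j$, and the compactness assumption in Proposition 11(b) cannot be dropped.
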